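# The Lower Effective Dimension Is Also an Upper Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The lower two-scale effective dimension of Datres, Leonardi, Figalli and Sutter can be computed layer by layer, but it lies on the side of Jensen's inequality that gives no guarantee. We show that it nevertheless bounds the generalization error of Markovian models that are polynomial in their parameters, of any degree $k$. The number $d$ of parameters enters only through the scale, so the bound can be informative for over-parametrized models. The main step is a quantitative Sard theorem with no factor exponential in $d$. It bounds the metric entropy of a polynomial model by $1+\eta$ times its mean Fisher log-determinant, at a scale reduced by $d^{k/2+o(1)}$. The exponent $k/2$ is optimal, and a converse holds after a polynomial change of scale. The proof uses Brownian motion on the graph of the complexified model.

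## 1 Introduction

Large models often have Fisher information matrices with few significant eigenvalues. One would like to read off the capacity of such a model from this spectrum, before training. For this purpose, Datres, Leonardi, Figalli and Sutter [1] introduced the two-scale effective dimension (2sED) $d_\zeta$, together with a layerwise version $\underline d_\zeta$ for Markovian models, the lower 2sED.

Their generalization bound involves $d_\zeta$ with $\zeta\ge 2/3$, which is never less than $2d/3$. Their model comparisons use $\underline d_0$ instead. This quantity drops the term $\zeta d$ and then moves a logarithm inside an average over the parameters. Both changes discard information about atypical parameters, which a uniform bound has to control. Two questions arise:

- **(Q1)** Does $\underline d_0$ bound the generalization error?
- **(Q2)** How much is lost by averaging the logarithm of the Fisher determinant?

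We answer both for models that are polynomial in the parameters. These include deep linear networks, networks with polynomial activations, linear attention and tensor factorizations.

**Our contributions.** Theorem 4.1 reverses Jensen's inequality after a change of scale and places the metric entropy of the model between its two sides. Theorem 5.1 deduces a uniform generalization bound in which $d$ appears only in the scale. Theorem 6.1 proves that the lower 2sED is tight and can be used in this bound. Section 7 shows that the exponent of the change of scale in Theorems 4.1 and 5.1 is optimal, and that the polynomial hypothesis cannot simply be dropped. The method also gives a sharp Gaussian inequality for all entire maps (Theorem 4.3).

## 2 Related works

The effective dimension originates in [2, 3]. The generalization theorems of [3, 4] assume that the logarithm of the Fisher matrix is Lipschitz, and they contain dimensional constants. The first assumption is removed in [1], at the price of the term $\zeta d$ and a prefactor of order $e^{Cd\log d}$. Recent spectral bounds for nonlinear models use the trained features [5] or the trained Jacobian [6]. They cover architectures that we do not, but they depend on the trained parameter. Our bound uses only uniformly random parameters and controls the whole class.

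Bounding the entropy of an image by singular values is the subject of Yomdin's quantitative Sard theorem [7]. It uses the largest singular values over the domain and has a dimensional constant. Lerario, Rizzi and Tiberio [8] obtain a constant exponential in $d$ and show that exponential growth is unavoidable for sets of critical values. We show that it disappears for the image of the whole cube. Zhang and Kileel [9] bound covering numbers by algebraic dimension and degree, which does not exploit small nonzero eigenvalues. The dimension-free results of Kosov and Zhukova [10] bound small-ball probabilities from above, whereas covering requires bounds from below.

Several tools are borrowed. Counting separated points through the volume of a holomorphic graph goes back to Gromov [11]. We use the heat kernel comparison of Cheng, Li and Yau [12]. Comparing a complex martingale on an analytic set with a Gaussian is an idea from Klartag's proof of his waist inequality [13]. Lemma B.1 extends Kane's rotation argument [14]. Lemma D.1 combines the ray method of Brudnyi and Ganzburg [15] with a Nikolskii inequality of the type found in [16].

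## 3 Preliminaries

Let $\Theta=[-1,1]^d$, and let $\mathbb E_\vartheta$ denote the uniform average over $\Theta$. For a field $F$ of positive semidefinite $d\times d$ matrices and $\varepsilon>0$, set
$$
\mathcal D(\varepsilon)=\log \mathbb E_\vartheta\det\big(I+\varepsilon^{-1}F^{1/2}\big),\qquad
\mathcal Q(\varepsilon)=\mathbb E_\vartheta\log\det\big(I+\varepsilon^{-1}F^{1/2}\big).
$$
Jensen's inequality gives $\mathcal Q\le\mathcal D$. When $F$ is the Fisher information matrix and $\varepsilon<1$, the 2sED is
$$
d_\zeta(\varepsilon)=\zeta d+\mathcal D(\varepsilon^{1-\zeta})/|\log\varepsilon|.
$$
In [1], $F$ is first multiplied by a normalizing constant. This only rescales the argument of $\mathcal D$, so we leave $F$ unnormalized.

For a Markovian model with $L$ layers, $F$ is block diagonal and its block $F_l$ depends on $\vartheta_1,\dots,\vartheta_l$. Write $\det_l=\det(I+\varepsilon^{-1}F_l^{1/2})$, and let $\mu_l$ be the probability measure on $\Theta$ with density proportional to $\prod_{i<l}\det_i$. The lower 2sED is $\underline d_0(\varepsilon)=\underline{\mathcal D}(\varepsilon)/|\log\varepsilon|$, where
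$$
\underline{\mathcal D}(\varepsilon)=\log\mathbb E_\vartheta\,{\det}_1+\sum_{l=2}^L\int\log{\det}_l\,d\mu_l .
$$
Since $\mathcal D=\sum_{l=1}^L\log\int\det_l\,d\mu_l$, we have $\underline{\mathcal D}\le\mathcal D$.

For an integer $k\ge1$ we use the constants
$$
\kappa=35\sqrt{d\log(ekd^2)},\qquad K=48k\sqrt d\,\kappa^{k-1},\qquad K'=(25kd)^{2k-2}.
$$
For fixed $k$, we have $K=d^{k/2+o(1)}$.

## 4 Effective dimension and metric entropy

Let $f$ be a polynomial map from $\mathbb R^d$ to a real Hilbert space, and let $F=Df^*Df$. If $f(\vartheta)\in L^2$ is a regression function observed with standard Gaussian noise, then $F$ is the Fisher matrix. Let $\mathcal N(\varepsilon)$ be the least number of closed balls of radius $\varepsilon$, centered in $f(\Theta)$, that cover $f(\Theta)$.

**Theorem 4.1.** *If $f$ has degree at most $k$, then for all $\varepsilon>0$ and $\eta\in(0,1]$,*
$$
\mathcal D\big(10kd^{3/2}\varepsilon\big)-2\;\le\;\log\mathcal N(\varepsilon)\;\le\;(1+\eta)\,\mathcal Q\big(\sqrt\eta\,\varepsilon/K\big)+4 .
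$$

The proof is in Appendix B. Note that the larger functional $\mathcal D$ is on the left and the smaller functional $\mathcal Q$ is on the right. This answers (Q2).

**Remark 4.2.** No rank condition is imposed. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $F$. If $\mathbb E_\vartheta\sqrt{\lambda_1}\le1$ and $\mathbb E_\vartheta\sqrt{\lambda_{r+1}}\le\varepsilon/(dK)$, then
$$
\log\mathcal N(\varepsilon)\le2r\log(1+K/\varepsilon)+6,
$$
even when $f(\Theta)$ has dimension $d$. An argument that counts the connected components of real fibers would add a term of order $d$.

We avoid that count by passing to complex parameters. The underlying estimate needs no assumption on the degree. Let $Z$ be the standard complex Gaussian vector, whose law $\gamma$ has density $\pi^{-d}e^{-|z|^2}$.

**Theorem 4.3.** *Every entire map $h:\mathbb C^d\to\mathbb C^q$ with $h(0)=0$ satisfies*
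$$
-\log\mathbb E\,e^{-|h(Z)|^2}\le\mathbb E\log\det\big(I+Dh(Z)^*Dh(Z)\big),
$$
*with equality when $h$ is linear.*

The proof is in Appendix A.

## 5 Generalization bounds

Let $p$ be the data distribution, let $F$ be the Fisher matrix of the model, and let $g_\vartheta(x,y)\in\mathbb R^q$ be the output on which the loss depends. We assume:

1. $g_\vartheta$ is a polynomial of degree at most $k$ in $\vartheta$, with coefficients in $L^2(p)$.
2. The loss is $\ell(g_\vartheta(x,y),x,y)$, where $\ell$ takes values in $[0,b]$ and is $\Lambda$-Lipschitz in its first argument.
3. For some $V>0$, $\mathbb E_p[(D_\vartheta g)^TD_\vartheta g]\preceq V F(\vartheta)$ on $\Theta$.

If $g_\vartheta(x)$ is the conditional mean of the model's output and the conditional covariance is at most $VI$, then hypothesis 3 is the Cramér–Rao inequality. It also holds for the centered logits of a softmax classifier whose class probabilities are at least $1/V$.

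Write $R$ for the population risk and $R_n$ for the empirical risk on $n$ independent samples.

**Theorem 5.1.** *Under hypotheses 1–3, for every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\sup_{\Theta}|R-R_n|\le\inf_{\varepsilon>0}\left\{2\Lambda\sqrt V\varepsilon+2b\sqrt{\frac{\mathcal Q(\varepsilon/K)+3}{n}}\right\}+b\sqrt{\frac{\log(1/\delta)}{2n}} .
$$

The proof is in Appendix C.

**Remark 5.2.** Keep $k,b,\Lambda,V,\delta$ fixed. If $\mathbb E_\vartheta\sqrt{\lambda_i}\le Ce^{-ci}$, the bound is $O(\log(nd)/\sqrt n)$. If $\mathbb E_\vartheta\sqrt{\lambda_i}\le Ci^{-a}$ with $a>1$, then $\mathcal Q(\varepsilon)=O(\varepsilon^{-1/a})$, and $d^{k/(2a)+o(1)}$ samples give any fixed accuracy. For $a>k/2$ this is far fewer samples than parameters.

## 6 The lower effective dimension of a Markovian model

Consider the stochastic networks of [1, Section 7],
$$
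X_l=O_l(\vartheta_l,X_{l-1})+\sigma\xi_l,\qquad l=1,\dots,L,
$$
where the $\xi_l$ are independent standard Gaussian vectors. Suppose that the input $X_0$ is bounded and the blocks $O_l$ are polynomial. We say that the network has degree at most $k$ if, for fixed input and noise, each $X_l$ has degree at most $k$ in $\vartheta$.

The Fisher blocks are $F_l=A_l^*A_l$, where $A_l=\sigma^{-1}\partial_{\vartheta_l}X_l$ takes values in $L^2$ of the input and noise. All these values lie in one finite-dimensional subspace. Hence $A_l$ is a matrix polynomial of degree at most $k-1$.

**Theorem 6.1.** *For a network of degree at most $k$ and every $\varepsilon>0$,*
$$
\underline{\mathcal D}(\varepsilon)\le\mathcal D(\varepsilon)\le\sum_{l=1}^L\max_\Theta\log\det\big(I+\varepsilon^{-1}F_l^{1/2}\big)\le\underline{\mathcal D}(\varepsilon/K').
$$
*Moreover, let $g_\vartheta(x)=\mathbb E[X_L\mid X_0=x]$, let $\operatorname{Cov}(X_L\mid X_0)\preceq VI$ on $\Theta$, and let the loss satisfy hypothesis 2. Then Theorem 5.1 holds with $\underline{\mathcal D}(\varepsilon/(KK'))$ in place of $\mathcal Q(\varepsilon/K)$.*

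This answers (Q1). The proof is in Appendix D.

**Remark 6.2.** Let $\hat r$ be the maximal rank of $F$. Since $\mathcal D(\varepsilon)\le\mathcal D(K'\varepsilon)+\hat r\log K'$, the theorem gives
$$
0\le d_0(\varepsilon)-\underline d_0(\varepsilon)\le\frac{2(k-1)\,\hat r\log(25kd)}{|\log\varepsilon|}.
$$
This is a rigorous counterpart of the agreement observed numerically in [1]. Also, one can take $V=O(\sigma^2)$ as $\sigma\to0$, while $F=O(\sigma^{-2})$. The generalization bound depends on these only through $VF$, so it does not blow up in the deterministic limit.

## 7 Examples

**Sharpness of the scale.** The next proposition shows that Theorems 4.1 and 5.1 fail if $K$ is replaced by a power of $d$ below $d^{k/2}$. They fail even with $\mathcal D$ in place of $\mathcal Q$ and with larger constants.

**Proposition 7.1.** *Fix $k\ge1$ and $0<\beta<k/2$. There are $c>0$ and Gaussian regression models of degree $k$, with $d\to\infty$ and $b=\Lambda=V=1$, such that $\mathcal D(d^{-\beta})\to0$, while*
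$$
\log\mathcal N(1/4)\ge d^c/8,\qquad \sup_\Theta|R-R_n|\ge1/2\quad\text{whenever }n\le d^c/2 .
$$

*Proof.* Let $x$ be uniform on $\{1,\dots,r\}$. Split the parameters into $r$ equal groups, let $\bar\vartheta_x$ be the mean of group $x$, and put $g_\vartheta(x)=\bar\vartheta_x^{\,k}$. The nonzero eigenvalues of $F^{1/2}$ are the independent variables $k|\bar\vartheta_x|^{k-1}/\sqrt d$. Hoeffding's inequality gives $\mathbb E|\bar\vartheta_x|^{k-1}\le C_k(r/d)^{(k-1)/2}$, so
$$
\mathcal D(\varepsilon)\le kC_k\,\varepsilon^{-1}r^{(k+1)/2}d^{-k/2}.
$$
Take $d=r^a$ with an integer $a>(k+1)/(k-2\beta)$, and set $c=1/a$. Then $\mathcal D(d^{-\beta})\to0$.

The model contains all $2^r$ functions with values in $\{0,1\}$. Two of them in a common $L^2$ ball of radius $1/4$ differ at no more than $r/4$ points. Such a ball therefore contains at most $2^re^{-r/8}$ of them, which gives the entropy bound. For the last claim, use the loss $\min(|g|,1)$ and the function equal to $0$ on the sample and $1$ elsewhere. ∎

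**Non-polynomial models.** In the same example take $r=\sqrt d$ and $g_\vartheta(x)=\max(2\bar\vartheta_x-1,0)$. The two lower bounds persist with $c=1/2$, but Hoeffding's inequality now gives $\mathcal D(\varepsilon)\le2\varepsilon^{-1}e^{-\sqrt d/8}$. Thus no polynomial change of scale works for ReLU units with a fixed bias.

## 8 Conclusions

For polynomial models, the Fisher spectrum at typical parameters determines the metric entropy of the entire class, up to a polynomial change of scale and a factor $1+\eta$. Consequently the lower 2sED with $\zeta=0$ carries a generalization guarantee.

**Limitations and future perspectives.** The constants are explicit but large, and the degree can grow exponentially with depth. We do not know whether the logarithm in $K$ is needed, and we do not claim that $K'$ is optimal. For non-polynomial entire activations Theorem 4.3 still applies, but it involves the Fisher matrix at complex parameters.

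## A Brownian motion on a holomorphic graph

We write psh for plurisubharmonic. A random vector $Y$ is *circular* if $e^{i\phi}Y$ has the law of $Y$ for every $\phi$. For continuous psh $u\ge0$, the sub-mean inequality gives
$$
u(z)\le\mathbb E\,u(z+Y)\qquad\text{if $Y$ is circular.}\tag{1}
$$
For a matrix $A$, let $P_j(A)$ be the Euclidean norm of the vector of its $j\times j$ minors, with $P_0=1$. By the Cauchy–Binet formula,
$$
\det(I+A^*A)=\sum_jP_j(A)^2.\tag{2}
$$

We use the following consequence of [12, Theorem 1], obtained by exhaustion. The heat kernel of $\partial_t-\Delta$ on a complete minimal submanifold of Euclidean space, of real dimension $N$, is at most $(4\pi t)^{-N/2}e^{-|x-y|^2/(4t)}$, where $|x-y|$ is the ambient distance.

**Lemma A.1.** *Let $h:\mathbb C^d\to\mathbb C^q$ be entire, with $h(0)=0$. There is a probability measure $\nu$ on $\mathbb C^d$ with mean zero such that:*

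*(a) $d\nu\le e^{-|h|^2}\det(I+Dh^*Dh)\,d\gamma$;*

*(b) $\int u\,d\nu\le\int u\,d\gamma$ for every continuous psh $u\ge0$.*

*Proof.* The graph of $h$ is a closed complex submanifold, hence complete, Kähler and minimal. In the coordinate $z$, its metric is $G=I+Dh^*Dh$ and its volume element is $\det G\,dz$. Since the metric is Kähler,
$$
\tfrac14\Delta=\sum_{a,b}(G^{-1})_{ab}\,\partial_a\bar\partial_b .
$$
The diffusion with this generator, started at $0$, solves $dU_t=G(U_t)^{-1/2}dB_t$, where $B$ is complex Brownian motion with $B_1\sim\gamma$. The coefficient is smooth and bounded, so there is a global strong solution, and it is a martingale.

Let $\nu$ be the law of $U_1$. It has mean zero, and the heat kernel bound at $t=1/4$ is exactly (a).

For (b), take an independent copy $B'$ of $B$ and set
$$
Y_t=\int_0^t\big(I-G(U_s)^{-1}\big)^{1/2}dB'_s .
$$
By Lévy's characterization, $U+Y$ is a complex Brownian motion, so $U_1+Y_1\sim\gamma$. Conditionally on $B$, the vector $U_1$ is fixed and $Y_1$ is circular. Now apply (1). ∎

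*Proof of Theorem 4.3.* By (2), $\log\det G$ is psh and nonnegative. Using (a), Jensen's inequality and (b) in turn,
$$
\int e^{-|h|^2}d\gamma\ge\int\frac{d\nu}{\det G}\ge\exp\Big(-\int\log\det G\,d\nu\Big)\ge\exp\Big(-\int\log\det G\,d\gamma\Big).
$$
For linear $h$, both ends equal $1/\det G$. ∎

## B Proof of the entropy bounds

Theorem 4.3 counts real and imaginary directions, and it involves complex parameters. Lemma B.1 lets us discard the imaginary directions. Lemma B.2 brings us back to the real cube.

**Lemma B.1.** *Let $h:\mathbb R^N\to\mathbb R^q$ be polynomial of degree at most $k$. For every $j\ge0$, the expectation $\mathbb E[e^{-|h|^2/2}P_j(Dh)]$ is at most $(4k)^j$ under the standard Gaussian measure, and at most $(5kN)^j$ under the uniform measure on $[-1,1]^N$.*

*Proof.* We may assume $1\le j\le\min(N,q)$. Suppose first that $q=j$.

On the cube, bound $P_j(Dh)$ by the sum of the absolute values of its at most $N^j$ minors. For each minor, fix the variables that it does not differentiate. The area formula and Bézout's theorem bound its contribution by $2^{-j}k^j(2\pi)^{j/2}$. So the expectation is at most $c^j$ with $c=kN\sqrt{\pi/2}$.

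In the Gaussian case, take independent standard Gaussian vectors $X_0,\dots,X_j$ and consider the map $H(u)=h(\sum_a u_aX_a)$ on the unit sphere $S^j$. Almost every value has at most $2k^j$ preimages, so
$$
\int_{S^j}e^{-|H|^2/2}\,|\operatorname{Jac}H|\le2k^j(2\pi)^{j/2}.
$$
For fixed $u$, the vector $\sum_a u_aX_a$ and its derivatives along an orthonormal tangent frame are independent standard Gaussian vectors. Hence the left side has expectation
$$
|S^j|\,c_j\,\mathbb E\big[e^{-|h|^2/2}P_j(Dh)\big],
$$
where $c_j=2^{j/2}\Gamma(\frac{j+1}2)/\sqrt\pi$ is the mean absolute determinant of a standard Gaussian $j\times j$ matrix. Since $|S^j|c_j=2(2\pi)^{j/2}$, we obtain the bound $c^j$ with $c=k$.

For general $q$, let $G$ be a standard Gaussian $j\times q$ matrix. If $T$ is linear and $g$ is a standard Gaussian vector, then diagonalization and concavity of the logarithm give
$$
\mathbb E\log|Tg|\ge\log\|T\|_{\rm HS}+\mathbb E\log|g_1|\ge\log\|T\|_{\rm HS}-\log2 .
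$$
For a fixed matrix $M$, the quantity $P_j(GM)$ is the norm of a multilinear function of the rows of $G$, and $\mathbb E P_j(GM)^2=j!\,P_j(M)^2$. Apply the last inequality to one row at a time and use $j!\ge(j/e)^j$. This gives
$$
\mathbb E\log P_j(GM/\sqrt j)\ge\log P_j(M)-j\log(2\sqrt e).
$$
Put $\tilde h=Gh/\sqrt j$. Since $\mathbb E_G|\tilde h|^2=|h|^2$, Jensen's inequality gives, pointwise,
$$
\mathbb E_G\big[e^{-|\tilde h|^2/2}P_j(D\tilde h)\big]\ge(2\sqrt e)^{-j}e^{-|h|^2/2}P_j(Dh).
$$
The case $q=j$, applied to $\tilde h$, yields the bound $(2\sqrt e\,c)^j$. This implies both claims. ∎

For a complex matrix $A$ with at most $d$ columns, define
$$
\Phi(A)=\log\max_jP_j(A),\qquad\Psi(A)=\log\det\big(I+(A^*A)^{1/2}\big).
$$
The function $\Phi$ is continuous, psh, and invariant under $A\mapsto e^{i\phi}A$. By (2), $0\le\Phi\le\Psi$. Moreover,
$$
\Phi(A)\le\Phi(tA)\le\Phi(A)+d\log t\qquad(t\ge1).\tag{3}
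$$

**Lemma B.2.** *Let $A$ be a matrix polynomial on $\mathbb C^d$ with $d$ columns and degree at most $m=k-1$. For $\vartheta_0\in\Theta$ and $0\le s\le\sqrt d$,*
$$
\mathbb E\,\Phi\big(A(\vartheta_0+sZ)\big)\le\mathbb E_\vartheta\Phi\big(\kappa^mA(\vartheta)\big)+1 .
$$

*Proof.* **Step 1: moving the center.** Let $\xi$ be a standard complex Gaussian scalar. Since $\mathbb E\log|\xi|>-\log2$, every $w\in\mathbb C$ satisfies
$$
\mathbb E\log|\xi-w|=\mathbb E\log\max(|\xi|,|w|)\ge\log\max(\tfrac12,|w|)\ge\log|1-w|-\log3 .
$$
Factoring a scalar polynomial $P$ gives $\log|P(1)|\le\mathbb E\log|P(\xi)|+(\deg P)\log3$. The same holds for vector polynomials, by projecting onto $P(1)$.

Let $a$ be a matrix polynomial of degree at most $m$ in one variable. Its $j\times j$ minors have degree at most $jm$. Applying the preceding inequality for each $j$ gives
$$
\Phi(a(1))\le\mathbb E\,\Phi(3^ma(\xi)).
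$$
Take $a(t)=A(\vartheta+t(\vartheta_0-\vartheta)+sZ)$, where $\vartheta$ is uniform on $\Theta$ and $\vartheta,Z,\xi$ are independent. Given $\vartheta$, the vector $\xi(\vartheta_0-\vartheta)+sZ$ is circular Gaussian with covariance at most $5dI$. Adding an independent circular Gaussian vector and using (1), we obtain
$$
\mathbb E\,\Phi\big(A(\vartheta_0+sZ)\big)\le\mathbb E\,\Phi\big(3^mA(\vartheta+\sqrt{5d}\,Z)\big).\tag{4}
$$

**Step 2: from circles to ellipses.** Condition on $r_a=\sqrt{5d}\,|Z_a|$ for $a=1,\dots,d$, and set $\lambda=e(2+\max_a r_a)$. The coordinates of $\vartheta+\sqrt{5d}Z$ are then the independent variables $U_a=\vartheta_a+r_ae^{i\psi_a}$, with uniform phases $\psi_a$.

By Archimedes' theorem, we may write $\vartheta_a=\operatorname{Re}\omega_a$, where $\omega_a$ is the planar projection of a uniform point of $S^2$. The $\omega_a$ are independent and circular. Put $W=(\lambda\omega+\lambda^{-1}\bar\omega)/2$. We claim that
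$$
\mathbb E\,u(U_a)\le\mathbb E\,u(W_a)\quad\text{for every continuous subharmonic $u$ on }\mathbb C.\tag{5}
$$
On a disc containing both supports, the Riesz decomposition writes $u$ as a harmonic function plus a positive superposition of the functions $\log|\cdot-w|$. Averaging over phases gives $\mathbb EU_a^n=\mathbb E\vartheta_a^n=\mathbb EW_a^n$ for all $n\ge0$. So (5) is an equality for harmonic functions, and it remains to consider $\log|\cdot-w|$.

Given $\rho=|\omega_a|$, factor
$$
\frac\rho2\Big(v+\frac1v\Big)-w=\frac{\rho}{2v}(v-v_1)(v-1/v_1),\qquad|v_1|\ge1 .
$$
For $t\ge1$, the mean of its log-modulus on $|v|=t$ is $\log(\rho/2)+\log\max(t,|v_1|)$. Taking $t=1$ and $w=0$ shows that $\mathbb E\log(\rho/2)=\mathbb E\log|\vartheta_a|=-1$. Taking $t=\lambda$ and comparing with $t=1$ then gives
$$
\mathbb E\log|W_a-w|\ge\max\big\{\mathbb E\log|\vartheta_a-w|,\ \log(2+r_a)\big\}.
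$$
On the other hand, $\mathbb E\log|U_a-w|=\mathbb E\log\max(r_a,|\vartheta_a-w|)$. This equals the first term of the maximum if $\operatorname{dist}(w,[-1,1])\ge r_a$, and it is at most the second term otherwise. This proves (5).

Replacing one coordinate at a time gives
$$
\mathbb E\,\Phi(3^mA(U))\le\mathbb E\,\Phi(3^mA(W)).\tag{6}
$$

**Step 3: from ellipses to the cube.** The matrix
$$
(3\lambda v)^mA\big((\omega/v+v\bar\omega)/2\big)
$$
is polynomial in $v$. Hence the mean of its $\Phi$-value on $|v|=1/\lambda$ is at most the mean on $|v|=1$. Averaging over the circular vector $\omega$ gives
$$
\mathbb E\,\Phi(3^mA(W))\le\mathbb E_\vartheta\Phi\big((3\lambda)^mA(\vartheta)\big)\le\mathbb E_\vartheta\Phi\big(\kappa^mA(\vartheta)\big)+dm\log^+(3\lambda/\kappa),\tag{7}
$$
where the second inequality uses (3).

Finally, let $M=\max_a|Z_a|^2$ and $M_0=\log(ekd^2)\ge1$. Then $3\lambda\le35\sqrt{d\max(M,M_0)}$. Each $|Z_a|^2$ is exponential with mean one, so
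$$
\mathbb E\log^+(3\lambda/\kappa)\le\mathbb E(M-M_0)^+\le de^{-M_0}\le\frac1{kd}.
$$
Combining (4), (6) and (7) proves the lemma. ∎

*Proof of Theorem 4.1.* The coefficients of $f$ span a finite-dimensional space, so we may take the target to be $\mathbb R^q$.

**Lower bound.** Take a minimal cover, and apply Lemma B.1 on the cube to $(f-y)/\varepsilon$ for each center $y$. On the corresponding ball, the weight $e^{-|h|^2/2}$ is at least $e^{-1/2}$. Summing over the centers gives
$$
\mathbb E_\vartheta P_j(Df)\le\sqrt e\,\mathcal N(\varepsilon)(5kd\varepsilon)^j .
$$
Expand the determinant in the singular values. The Cauchy–Schwarz inequality gives
$$
\det(I+tF^{1/2})\le\sum_j(t\sqrt d)^jP_j(Df).
$$
For $t^{-1}=10kd^{3/2}\varepsilon$, the mean of the right side is at most $2\sqrt e\,\mathcal N(\varepsilon)\le e^2\mathcal N(\varepsilon)$.

**Upper bound.** We construct one measure of mass at most $2$ that gives substantial mass to a neighborhood of every value of $f$. Set
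$$
Q=\mathcal Q(\sqrt\eta\,\varepsilon/K),\quad T=2+(1+\eta)Q,\quad s^2=\frac d{1+\eta Q},\quad\tau^2=\frac{4(T+2)}{\varepsilon^2}.
$$
Since $T+2\le4(1+\eta Q)/\eta$, we have
$$
12k\,\kappa^{k-1}\tau s\le\frac K{\sqrt\eta\,\varepsilon}.\tag{8}
$$
Extend $f$ to $\mathbb C^d$, write $A=\tau s\,Df$, and let $\gamma_s$ be the law of $sZ$. Define
$$
d\mu=e^{-\tau^2|\operatorname{Im}f|^2}\sum_j(12k)^{-j}P_j(A)\,d\gamma_s .
$$

To bound its mass, write $Z=(X+iX')/\sqrt2$ with $(X,X')$ standard Gaussian in $\mathbb R^{2d}$. The real polynomial $h=\sqrt2\,\tau\operatorname{Im}f(sZ)$ has Jacobian $Dh=(\operatorname{Im}A,\operatorname{Re}A)$. Thus $A=Dh\binom{iI}{I}$, and $P_j(A)\le2^{j/2}P_j(Dh)$. Lemma B.1 gives
$$
\mu(\mathbb C^d)\le\sum_j\big(4\sqrt2/12\big)^j\le2 .
$$

Now fix $\vartheta_0\in\Theta$ and let $y=f(\vartheta_0)$. Apply Lemma A.1 to $z\mapsto\tau(f(\vartheta_0+sz)-y)$, and push the resulting measure forward by $w=\vartheta_0+sz$. We get a probability measure $\nu$ with mean $\vartheta_0$ such that
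$$
d\nu\le e^{-\tau^2|f-y|^2}\det(I+A^*A)\,e^{\chi}\,d\gamma_s,\qquad\chi(w)=\frac{2\operatorname{Re}\langle w,\vartheta_0\rangle-|\vartheta_0|^2}{s^2}.
$$
By (2),
$$
\det(I+A^*A)\le e^{\Phi(12kA)}\sum_j(12k)^{-j}P_j(A).
$$
Since $y$ is real, it follows that
$$
e^{-\chi-\Phi(12kA)}\,d\nu\le e^{-\tau^2|\operatorname{Re}f-y|^2}\,d\mu .\tag{9}
$$
We have $\int\chi\,d\nu=|\vartheta_0|^2/s^2\le1+\eta Q$. By Lemma A.1(b), Lemma B.2, (8) and $\Phi\le\Psi$,
$$
\int\Phi(12kA)\,d\nu\le\mathbb E\,\Phi\big(12kA(\vartheta_0+sZ)\big)\le Q+1 .
$$
Integrating (9) and applying Jensen's inequality yields
$$
\int e^{-\tau^2|\operatorname{Re}f-y|^2}d\mu\ge e^{-T}.
$$
The region $|\operatorname{Re}f-y|>\varepsilon/2$ contributes at most $2e^{-T-2}$ to this integral. Hence
$$
\mu\{|\operatorname{Re}f-y|\le\varepsilon/2\}\ge e^{-T}/2\qquad\text{for every }y\in f(\Theta).
$$
These sets are disjoint for points $y$ at mutual distance greater than $\varepsilon$. A maximal family of such points therefore has at most $4e^T$ elements, and the $\varepsilon$-balls around them cover $f(\Theta)$. Thus $\log\mathcal N(\varepsilon)\le T+\log4\le(1+\eta)Q+4$. ∎

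## C Proof of the generalization bound

*Proof of Theorem 5.1.* Given the sample, define
$$
f_n(\vartheta)=(nV)^{-1/2}\big(g_\vartheta(x_i,y_i)\big)_{i\le n},
$$
and let $\mathcal N_n(\varepsilon)$ be its covering number. Hypothesis 3 says that $\mathbb E[Df_n^*Df_n]\preceq F$. The function $M\mapsto\operatorname{Tr}\log(I+tM^{1/2})$ is concave and monotone on positive semidefinite matrices, because $x\mapsto\log(1+t\sqrt x)$ is concave and increasing. Theorem 4.1 with $\eta=1$ and Jensen's inequality give
$$
\mathbb E\log\mathcal N_n(\varepsilon)\le2\mathcal Q(\varepsilon/K)+4 .
$$
If $|f_n(\vartheta)-f_n(\vartheta')|\le\varepsilon$, the mean absolute difference of the two losses on the sample is at most $\Lambda\sqrt V\varepsilon$. Apply symmetrization to $\ell-b/2$, and then Massart's finite class inequality to a minimal cover. This gives
$$
\begin{aligned}
\mathbb E\sup_\Theta|R-R_n|&\le2\Lambda\sqrt V\varepsilon+b\sqrt{\frac{2\,\mathbb E\log(2\mathcal N_n(\varepsilon))}n}\\
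&\le2\Lambda\sqrt V\varepsilon+2b\sqrt{\frac{\mathcal Q(\varepsilon/K)+3}n}.
\end{aligned}
$$
Take the infimum over $\varepsilon$. Changing one sample changes the supremum by at most $b/n$, so McDiarmid's inequality completes the proof. ∎

## D Proof of the Markovian bound

The measures $\mu_l$ could in principle concentrate where $F_l$ degenerates. The next lemma limits this effect, whatever the size of the earlier blocks.

**Lemma D.1.** *Let $A,B$ be matrix polynomials on $\mathbb R^d$ with at most $d$ columns and degree at most $m=k-1$. Let $\mu$ be the probability measure on $\Theta$ with density proportional to $e^{\Psi(B)}$. Then*
$$
\max_\Theta\Psi(A)\le\int\Psi(K'A)\,d\mu .
$$

*Proof.* Let $\Phi_0(A)=\max_j\log\|\wedge^jA\|_{\rm op}$. This is the sum of $\log^+$ of the singular values of $A$. The identity $\log(1+a)=\int_0^\infty\log^+(xa)(1+x)^{-2}dx$ gives
$$
\Psi(A)=\int_0^\infty\Phi_0(xA)\,\frac{dx}{(1+x)^2}.\tag{10}
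$$
In particular, $\Psi$ is psh.

Fix an interior point $\vartheta_0$ and disintegrate $\mu$ along the segments from $\vartheta_0$ to points $\vartheta'\in\partial\Theta$. Parametrize such a segment twice by the unit circle:
$$
\vartheta(v)=\vartheta_0+t(v)(\vartheta'-\vartheta_0),\qquad t(v)=\frac{(v+1)^2}{4v}.
$$
The conditional measure on the segment is the image of a probability measure on the circle with density proportional to
$$
q(v)=|t(v)|^{d-1}\,|v-1/v|\,e^{\Psi(B(\vartheta(v)))}.
$$

We first bound this density. The function $\log q$ is subharmonic on $\mathbb C\setminus\{0\}$, and $q(1/v)=q(v)$. With $N=kd$, the function $|v|^Nq(v)$ is bounded near $0$, so it extends subharmonically across $0$. Let $\bar q$ be the mean of $q$ on the unit circle, and put $r=N/(N+1)$. The Poisson inequality gives
$$
q\le r^{-N}\frac{1+r}{1-r}\,\bar q\le9N\bar q\qquad\text{on }|v|=r .
$$
By symmetry the same bound holds on $|v|=1/r$. By the maximum principle it holds on the unit circle.

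Let $v$ have the density just described. For $w\ne0$, let $\pi\alpha\in[0,\pi]$ be the angle between $v$ and $w$. Then
$$
|v-w|\ge(1+|w|)\sin(\pi\alpha/2)\ge(1+|w|)\alpha .
$$
The variable $\alpha\in[0,1]$ has density at most $9N$, so $\mathbb E\log\alpha\ge-\log(9eN)$. Hence
$$
\mathbb E\log|v-w|\ge\log|1+w|-\log(25N),
$$
and this also holds for $w=0$. By factoring, every scalar polynomial $P$ satisfies
$$
\log|P(-1)|\le\mathbb E\log|P(v)|+(\deg P)\log(25N).
$$

Note that $\vartheta(-1)=\vartheta_0$. Choose unit vectors $u,u'$ with $\langle\wedge^jA(\vartheta_0)u,u'\rangle=\|\wedge^jA(\vartheta_0)\|_{\rm op}$, and take
$$
P(v)=v^{jm}\big\langle\wedge^jA(\vartheta(v))u,u'\big\rangle,
$$
which has degree at most $2jm$. Since $K'=(25N)^{2m}$, maximizing over $j$ gives
$$
\Phi_0(xA(\vartheta_0))\le\mathbb E\,\Phi_0\big(xK'A(\vartheta(v))\big)\qquad\text{for all }x>0 .
$$
Integrate in $x$ as in (10), and then over $\vartheta'$. Boundary points $\vartheta_0$ follow by continuity. ∎

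*Proof of Theorem 6.1.* The first inequality was noted in Section 3, and the second is immediate. For the third, apply Lemma D.1 for each $l$ with
$$
A=\varepsilon^{-1}A_l,\qquad B=K'\varepsilon^{-1}\bigoplus_{i<l}A_i .
$$
Then $\mu$ is the measure $\mu_l$ at scale $\varepsilon/K'$. For $l=1$, take $B=0$ and also use Jensen's inequality. Summing over $l$ gives the third inequality.

The mean output satisfies hypothesis 1. Given $X_0$, its derivative in $\vartheta$ is the conditional covariance of $X_L$ with the score of $(X_1,\dots,X_L)$. The Cauchy–Schwarz inequality, followed by averaging over $X_0$, gives hypothesis 3. Theorem 5.1 therefore applies, and
$$
\mathcal Q(\varepsilon/K)\le\mathcal D(\varepsilon/K)\le\underline{\mathcal D}\big(\varepsilon/(KK')\big).\qquad∎
$$
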